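\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf Limits of Correlation Correction for Meta-Analysis of Rate Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dose-response studies usually publish adjusted estimates, their variances and a crude table, but not the correlations between the estimates. The methods of Greenland--Longnecker (GL) and Hamling reconstruct these correlations, and \citet{JHAZ} developed robust versions of both. We ask how much any further improvement can gain.

We consider $K\le M^r$ stratified studies of rate ratios with a common linear trend, for fixed $r$ and large $M$. Each stratum has a fixed number of cases, of order $M$, and their exposure probabilities are bounded below. Suppose there are $n\ge3$ non-reference levels and the number of strata exceeds a constant depending on $n$ and $r$. We prove that every estimator based on the reports has worst-case error at least of order $(KM)^{-1/2}+M^{-1}$, up to a power of $\log(e+K/M)$. GL and Hamling attain this rate.

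Three levels is the exact threshold. For $n\le2$ we construct an estimator, using the same reports, with error at most $M^{o(1)}\{(KM)^{-1/2}+M^{-2}\}$. This accuracy is also available for every $n$ if the correlations are published. So for $n\ge3$ their omission can cost a factor $M^{1-o(1)}$, which no reconstruction recovers.
\end{abstract}

\section{Introduction}

Dose-response meta-analysis pools log relative risks that each study estimates against one reference group. These estimates are correlated, and the correlations are rarely published. \citet{GL} and \citet{Hamling} approximate them from tables of pseudo-counts. Both methods are in routine use \citep{Orsini,Crippa}. \citet{JHAZ} recast the GL equations as entropic minimization, studied when the Hamling equations are solvable, and gave robust implementations. Their work concerns whether the correction can be computed. It leaves open whether a better use of the same inputs could make the pooled estimate substantially more accurate.

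For a fixed number of large studies, estimates with full covariance matrices are as efficient as individual data under a common effect \citep{LinZeng}; see \citet{Chen} for random effects. In that regime, missing correlations affect the variance of the pooled estimate but not its rate. \citet{Riley} studies the effect of ignoring them, and \citet{Cha} bound standard errors when only marginal variances are known.

With many small studies, bias also matters. This is classical for sparse tables \citep{Breslow}, and has been analyzed for averages of estimators \citep{Zhang,Rosenblatt} and for estimated weights \citep{Guerre}. Those analyses concern particular procedures. They do not exclude a method that learns the bias from the reports. Lower bounds over whole classes of combination methods are known for other problems, such as testing in many dimensions \citep{Szabo}, but we know of none for the loss of rate caused by omitted correlations.

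Here we prove such a bound for the stratified rate-ratio model of Section~\ref{sec:model}, with $K$ studies of size of order $M$ and $K$ polynomial in $M$. With three or more non-reference levels and enough strata, the worst-case error of every estimator stays above $1/M$, up to logarithms. The bound covers every covariance reconstruction, bias correction and pooling rule. With two levels the correlation is still missing, but we construct an estimator that breaks the barrier. The difference comes from a linear system of differential equations, which has nonzero solutions in two dimensions and none in three.

The lower bound uses the method of two priors with matched moments \citep{Lepski,CaiLow} and the saddlepoint form of the density of an estimator \citep{Daniels,BN}. It also uses the idea of solving an underdetermined differential system by inverting its adjoint algebraically \citep[Section 2.3.8]{Gromov}. We prove the versions we need.

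\paragraph{Roadmap.} Section~\ref{sec:motivation} illustrates the bias. Section~\ref{sec:model} defines the model and gives the rate of GL and Hamling. Section~\ref{sec:lower} states the lower bound, and Section~\ref{sec:upper} shows that it fails for fewer than three levels. Proofs are in the Appendix.

\section{Motivation for a Lower Bound}\label{sec:motivation}

Consider an unstratified study whose $M$ cases fall in levels $0,\dots,n$ with probabilities $p_i$ and observed frequencies $\hat p_i$. Let $\bar x$ and $\sigma^2$ be the mean and variance of the doses $x_i$ under $p$. For such a study, GL and Hamling both reproduce the study's estimated covariance matrix exactly. At the true slope, the study's term in the generalized least squares (GLS) equation is
\[
M\sum_{i=0}^n\hat p_i\Big(x_i-\sum_j\hat p_jx_j\Big)\log(\hat p_i/p_i).
\]
Its second-order Taylor expansion has mean $\frac12\sum_i(x_i-\bar x)$. Pooling $K$ such studies therefore gives, to leading order,
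\[
\frac{\text{bias}}{\text{standard error}}\approx\frac{\sum_i(x_i-\bar x)}{2\sigma}\sqrt{\frac KM}.
\]
For doses $0,\dots,4$ and $p=(0.4,0.3,0.15,0.1,0.05)$, this is about $1.9\sqrt{K/M}$.

In this example the bias can be estimated from the crude table and subtracted. For adjusted estimates it depends on the unpublished stratified table. One might hope to recover its average from the joint distribution of many reports. We show that this depends on the number of levels.

\section{Reports and the Methods of GL and Hamling}\label{sec:model}

\subsection{Model and Notation}

Fix positive integers $n,S,r$, a number $0<\delta<1/(n+1)$, and a nonzero dose vector $x\in\R^n$. Put $x_0=0$. A study has $S$ strata. Stratum $s$ has person-time $T_{si}>0$ at level $i$ and contributes $M_s$ cases. The cases fall independently in level $i$ with probability
\[
p_{si}=\frac{T_{si}e^{\beta x_i}}{\sum_{j=0}^nT_{sj}e^{\beta x_j}}.
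\]
This is Poisson regression with stratum intercepts, conditioned on the stratum totals. We call the slope $\beta$ and the design $(T_{si},M_s)$ \emph{feasible} if
\[
|\beta|\le1,\qquad M\le M_s\le M/\delta,\qquad p_{si}\ge\delta .
\]

The study fits a free log rate ratio for each non-reference level by maximum likelihood. It publishes the quantities in Table~\ref{tab:report}, without rounding. If the estimate does not exist, it publishes only the crude table.

\begin{table}[h]
\centering
\caption{The report of one study.}\label{tab:report}
\begin{tabular}{|c|c|l|}\hline
Variable & Dimension & Definition\\\hline
$L$ & $n$ & adjusted log rate ratios\\\hline
$V$ & $n$ & diagonal of the inverse observed information\\\hline
$A$ & $n$ & crude cases at the non-reference levels\\\hline
$a_0$ & $1$ & crude cases at the reference level\\\hline
$N$ & $n+1$ & crude person-time, $N_i=\sum_sT_{si}$\\\hline
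\end{tabular}
\end{table}

We observe $K$ independent reports with the same $\beta$ and possibly different designs. Let $\mathcal R(K,M)$ be the infimum of all $w$ for which some function $\hat\beta$ of the reports satisfies
\[
\mathbb P(|\hat\beta-\beta|\le w)\ge0.95\quad\text{for all feasible slopes and designs.}
\]
Throughout, $K\le M^r$ and $M$ is sufficiently large. The constants in $O(\cdot)$ and $\lesssim$, and the positive constants denoted by $c$, depend only on $(n,S,r,\delta,x)$.

Put $\eta_{si}=\log(T_{si}/T_{s0})+\beta x_i$. For $u\in\R^n$, write $\eta+u$ for the result of adding $u$ to each row $\eta_s\in\R^n$. Define
\[
\psi(v)=\log\Big(1+\sum_{i=1}^ne^{v_i}\Big),\qquad \Psi(\eta)=\sum_s\frac{M_s}M\,\psi(\eta_s).
\]
Let $\mu,J,\kappa_3,\kappa_4,\dots$ be the successive derivative tensors of $u\mapsto\Psi(\eta+u)$ at zero. They are the cumulants of $A$ divided by $M$. The eigenvalues of $J$ are bounded above and away from zero. With $C=J^{-1}$ and $U=L-\beta x$, the study's fit satisfies
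\begin{equation}\label{eq:fit}
\mu(\eta+U)=A/M,\qquad \hat C=C(\eta+U),\qquad V_i=\hat C_{ii}/M .
\end{equation}
The off-diagonal entries of $\hat C$ are omitted from the report.

Let $Y=(A-M\mu)/\sqrt M$ and $\mathcal G=\{|Y|\le\log M\}$. By Hoeffding's inequality, $\mathbb P(\mathcal G^c)$ is smaller than any power of $1/M$. On $\mathcal G$ the estimate exists and $|U|\lesssim M^{-1/2}\log M$.

\subsection{Rate of the GL and Hamling Estimators}

For person-time data, GL takes pseudo-cases $\tilde A_i\propto N_ie^{L_i}$, with $L_0=0$. It then rescales the matrix $\diag(1/\tilde A_1,\dots,1/\tilde A_n)+\mathbf 1\mathbf 1^\top/\tilde A_0$ to have diagonal $V$. Hamling uses $\diag(V_i-t)+t\mathbf 1\mathbf 1^\top$, where $t\in(0,\min_iV_i)$ is the unique root of
\[
\sum_{i=1}^n\frac{te^{-L_i}}{V_i-t}=\frac{N_1+\dots+N_n}{N_0}.
\]
If $\hat\Sigma_k$ is either matrix for study $k$, the pooled estimate is
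\[
\tilde\beta=\sum_kx^\top\hat\Sigma_k^{-1}L_k\Big/\sum_kx^\top\hat\Sigma_k^{-1}x .
\]

\begin{theorem}\label{thm:GL}
For both methods, $|\tilde\beta-\beta|\lesssim(KM)^{-1/2}+M^{-1}$ with probability at least $0.99$, for all feasible slopes and designs.
\end{theorem}

This is the usual bound for averaged estimators. Its proof also applies to the uncorrected choice $\hat\Sigma=\diag(V)$.

\subsection{First-Order Bias}

Let $D_{jk}$ denote differentiation in $C$ along $e_je_k^\top+e_ke_j^\top$. These operators commute, and
\begin{equation}\label{eq:D}
D_{jk}J_{il}=-J_{ij}J_{kl}-J_{ik}J_{jl},\qquad D_{jk}\log\det C=2J_{jk}.
\end{equation}
For a function $\varphi(z,C)$, subscripts denote derivatives in $z$, and $\E_C$ averages over $z\sim\mathcal N(0,C)$.

\begin{lemma}\label{lem:bias}
Let $\varphi$ be odd in $z$. Suppose its derivatives of order at most $n+15$ are bounded by $H(1+|z|)^c$ on a neighborhood of the feasible matrices $C$. Put $\tau_{ijk}=\kappa_3[Ce_i,Ce_j,Ce_k]$. Then
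\[
\E[\varphi(\sqrt M\,U,\hat C);\mathcal G]=-M^{-1/2}\mathcal B(\varphi)+O(HM^{-3/2}\log^cM),
\]
where
\begin{equation}\label{eq:B}
\mathcal B(\varphi)=\sum_{i,j,k}\tau_{ijk}\,\E_C\big[\tfrac13\varphi_{ijk}+\tfrac12J_{jk}\varphi_i+\tfrac12D_{jk}\varphi_i\big].
\end{equation}
\end{lemma}

\section{Lower Bound for Three or More Levels}\label{sec:lower}

\subsection{The Obstruction}

Suppose $\varphi$ depends on $C$ only through its diagonal, and we want \eqref{eq:B} to vanish for every symmetric $\tau$. The heat equation for the Gaussian density turns this into conditions on the vector $v(C)=\sqrt{\det C}\,\E_C\nabla\varphi$. Namely, the expressions
\begin{equation}\label{eq:E}
E_{i;jk}(v)=D_{ij}v_k+D_{ik}v_j+J_{jk}v_i,\qquad 1\le i,j,k\le n,\quad j\ne k,
\end{equation}
must vanish. The slope of the estimating equation is proportional to $x^\top v$, so we need a nonzero solution. For $n\ge3$ there is none.

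\begin{theorem}\label{thm:algebra}
Let $n\ge3$. There are linear differential operators $\mathcal L^l_{i;jk}$, with coefficients rational in $J$, such that every smooth $v$ satisfies
\[
v_l=\sum_{i}\sum_{j\ne k}\mathcal L^l_{i;jk}E_{i;jk}(v),\qquad l=1,\dots,n,
\]
on the dense open set where the coefficients are defined.
\end{theorem}

\subsection{The Bound for All Estimators}

The discussion of estimating equations only motivates \eqref{eq:E}. Our main result uses the adjoint of Theorem~\ref{thm:algebra} and applies to every estimator.

\begin{theorem}\label{thm:lower}
Let $n\ge3$ and $S\ge\binom{n+2r+2}{n}$. For all large $M$ and all $K\le M^r$,
\[
\frac1{\sqrt{KM}}+\frac1{M\log^c(e+K/M)}\ \lesssim\ \mathcal R(K,M)\ \lesssim\ \frac1{\sqrt{KM}}+\frac1M .
\]
In this range, the rate $(KM)^{-1/2}$ is attainable if and only if $K=O(M)$.
\end{theorem}

The proof builds two populations of studies whose slopes differ by nearly $1/M$. Their unpublished tables are distributed so that the laws of the reports agree to high order in $M$. Every study is correctly specified and reports its exact maximum likelihood fit. Since $\delta$ may be arbitrarily close to $1/(n+1)$, the strata can be arbitrarily similar. Weak confounding changes the constants but not the rate.

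\section{Breaking the Bound for One or Two Levels}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $n\le2$ and let $S$ be arbitrary. For all large $M$ and all $K\le M^r$,
\[
\mathcal R(K,M)\lesssim e^{c\sqrt{\log M}}\Big(\frac1{\sqrt{KM}}+\frac1{M^2}\Big).
\]
The same bound holds for every $n$ if each study also reports $\det\hat C$.
\end{theorem}

The last sentence is a benchmark. It shows that the missing correlations cause the barrier in Theorem~\ref{thm:lower}. Together with the case $n=1$, it follows by weighting each study by $(\det\hat C)^{-1/2}$, which cancels the determinant in the classical saddlepoint density. \citet{DM} use determinant weights in a related way to remove the bias of matrix inversion.

The substantial case is $n=2$, where the determinant is unknown. We use a nonlinear function of the sum and difference of the two Wald statistics. After scaling, these have variances $s=1+\rho$ and $t=1-\rho$, where $\rho$ is the missing correlation. The function is chosen so that its expected slope approximates
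\begin{equation}\label{eq:F}
\mathcal F(s,t)=s^{-3/4}\,t^{-5/4}\,e^{1/(2t)}\big[t+\tfrac34(s+t-2)(1-t)\big].
\end{equation}
This cancels the first-order bias for all feasible $\rho$ at once.

For example, take $K=M^3$ and enough strata. The best achievable error is $M^{-2+o(1)}$ for studies with three exposure categories, counting the reference. It is $M^{-1+o(1)}$ for studies with four or more. Publishing the correlations restores $M^{-2+o(1)}$.

\section{Conclusion}

In the setting of Theorem~\ref{thm:lower}, the GL and Hamling estimators are optimal in rate up to a logarithmic factor. A better reconstruction can improve constants, but it cannot recover the polynomial factor lost when the correlations were omitted. The study authors can recover it by publishing one more number, the determinant of their correlation matrix.

The results are asymptotic and worst-case, and we have not optimized the constants or the number of strata. They concern rate ratios with fixed stratum totals and a common slope. We have not treated odds ratios with finitely many controls. We also do not know whether the logarithm in Theorem~\ref{thm:lower} or the factor $e^{c\sqrt{\log M}}$ for $n=2$ is necessary.

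\begin{thebibliography}{99}

\bibitem[Barndorff-Nielsen(1983)]{BN}
O.~Barndorff-Nielsen. On a formula for the distribution of the maximum likelihood estimator. \emph{Biometrika}, 70:343--365, 1983.

\bibitem[Breslow(1981)]{Breslow}
N.~Breslow. Odds ratio estimators when the data are sparse. \emph{Biometrika}, 68:73--84, 1981.

\bibitem[Cai and Low(2011)]{CaiLow}
T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39:1012--1041, 2011.

\bibitem[Cha et~al.(2026)]{Cha}
J.~Cha, Y.~Sasaki, and N.~M.~P. Tan. Bounds for standard errors in combined data. arXiv:2606.24867, 2026.

\bibitem[Chen et~al.(2020)]{Chen}
D.-G. Chen, D.~Liu, X.~Min, and H.~Zhang. Relative efficiency of using summary versus individual data in random-effects meta-analysis. \emph{Biometrics}, 76:1319--1329, 2020.

\bibitem[Crippa and Orsini(2016)]{Crippa}
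A.~Crippa and N.~Orsini. Multivariate dose-response meta-analysis: the dosresmeta R package. \emph{Journal of Statistical Software, Code Snippets}, 72(1):1--15, 2016.

\bibitem[Daniels(1954)]{Daniels}
H.~E. Daniels. Saddlepoint approximations in statistics. \emph{Annals of Mathematical Statistics}, 25:631--650, 1954.

\bibitem[Derezi\'nski and Mahoney(2019)]{DM}
M.~Derezi\'nski and M.~W. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. \emph{Advances in Neural Information Processing Systems}, 32, 2019.

\bibitem[Greenland and Longnecker(1992)]{GL}
S.~Greenland and M.~P. Longnecker. Methods for trend estimation from summarized dose-response data, with applications to meta-analysis. \emph{American Journal of Epidemiology}, 135:1301--1309, 1992.

\bibitem[Gromov(1986)]{Gromov}
M.~Gromov. \emph{Partial Differential Relations}. Springer, 1986.

\bibitem[Guerre and Wang(2026)]{Guerre}
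E.~Guerre and Y.~Wang. Aggregating many estimators using estimated weights. arXiv:2609.19415, 2026.

\bibitem[Hamling et~al.(2008)]{Hamling}
J.~Hamling, P.~Lee, R.~Weitkunat, and M.~Amb\"uhl. Facilitating meta-analyses by deriving relative effect and precision estimates for alternative comparisons from a set of estimates presented by exposure level or disease category. \emph{Statistics in Medicine}, 27:954--970, 2008.

\bibitem[Johnson-V\'azquez et~al.(2024)]{JHAZ}
A.~Johnson-V\'azquez, A.~W. Hsu, A.~Aravkin, and P.~Zheng. Corrected correlation estimates for meta-analysis. arXiv:2404.11678, 2024.

\bibitem[Lepski et~al.(1999)]{Lepski}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253, 1999.

\bibitem[Lin and Zeng(2010)]{LinZeng}
D.~Y. Lin and D.~Zeng. On the relative efficiency of using summary statistics versus individual-level data in meta-analysis. \emph{Biometrika}, 97:321--332, 2010.

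\bibitem[Orsini et~al.(2012)]{Orsini}
N.~Orsini, R.~Li, A.~Wolk, P.~Khudyakov, and D.~Spiegelman. Meta-analysis for linear and nonlinear dose-response relations: examples, an evaluation of approximations, and software. \emph{American Journal of Epidemiology}, 175:66--73, 2012.

\bibitem[Riley(2009)]{Riley}
R.~D. Riley. Multivariate meta-analysis: the effect of ignoring within-study correlation. \emph{Journal of the Royal Statistical Society A}, 172:789--811, 2009.

\bibitem[Rosenblatt and Nadler(2016)]{Rosenblatt}
J.~D. Rosenblatt and B.~Nadler. On the optimality of averaging in distributed statistical learning. \emph{Information and Inference}, 5:379--404, 2016.

\bibitem[Szab\'o et~al.(2023)]{Szabo}
B.~Szab\'o, A.~van der Vaart, L.~Vuursteen, and H.~van Zanten. Optimal testing using combined test statistics across independent studies. arXiv:2310.19541, 2023.

\bibitem[Zhang et~al.(2013)]{Zhang}
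Y.~Zhang, J.~C. Duchi, and M.~J. Wainwright. Communication-efficient algorithms for statistical optimization. \emph{Journal of Machine Learning Research}, 14:3321--3363, 2013.

\end{thebibliography}

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:GL}}

On $\mathcal G$, the triple $(L,MV,N/N_0)$ lies in a fixed compact set, on which $M\hat\Sigma$ is smooth and positive definite. For Hamling this follows from the implicit function theorem. Hence $w=(M\hat\Sigma)^{-1}x$ satisfies $w^\top x\gtrsim1$ and $w=w_0+O(|Y|/\sqrt M)$, where $w_0$ is bounded and non-random.

By \eqref{eq:fit}, $U=CY/\sqrt M+O(|Y|^2/M)$ on $\mathcal G$. The vector $Y$ has mean zero and bounded moments. So $w^\top U\,1_{\mathcal G}$ has mean $O(1/M)$ and second moment $O(1/M)$. With probability tending to one, $\mathcal G$ holds in all $K$ studies. Chebyshev's inequality for the numerator of $\tilde\beta-\beta=\sum_kw_k^\top U_k/\sum_kw_k^\top x$ completes the proof.

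\subsection{Proof of Lemma~\ref{lem:bias}}

Differentiating \eqref{eq:fit} gives
\[
\sqrt M\,U_i=(CY)_i-\frac{\sum_{j,k}\tau_{ijk}Y_jY_k}{2\sqrt M}+\cdots,\qquad
\hat C_{jk}=C_{jk}-\frac{\sum_i\tau_{ijk}Y_i}{\sqrt M}+\cdots .
\]
On $\mathcal G$, up to the stated error, $\varphi(\sqrt M\,U,\hat C)=\varphi^0(Y)+M^{-1/2}\varphi^1(Y)+M^{-1}\varphi^2(Y)$. Here $\varphi^0(Y)=\varphi(CY,C)$ and
\[
\varphi^1=-\tfrac12\sum_{i,j,k}\tau_{ijk}(Y_jY_k\varphi_i+Y_iD_{jk}\varphi).
\]
Changing the signs of both $Y$ and $M^{-1/2}$ reverses $\sqrt M\,U$ and fixes $\hat C$. So $\varphi^0$ and $\varphi^2$ are odd, and $\varphi^1$ is even.

For all $\xi\in\R^n$,
\[
\E e^{\mathrm i\xi^\top Y}=e^{-\xi^\top J\xi/2}\Big(1+\frac{\kappa_3[\mathrm i\xi,\mathrm i\xi,\mathrm i\xi]}{6\sqrt M}+\frac{P(\xi)}M\Big)+O\big(M^{-3/2}(1+|\xi|)^9\big),
\]
where $P$ is an even polynomial. This is Taylor's theorem for $|\xi|\le M^{1/6}$, and it is trivial otherwise. At negligible cost, replace $1_{\mathcal G}$ by a smooth even cutoff equal to one on $\mathcal G$ and supported in $|Y|\le2\log M$. After the cutoff, the Fourier transform of each $\varphi^l$ has absolute integral $O(H\log^cM)$ against $(1+|\xi|)^9$. We may therefore insert the expansion in the inversion formula, and then remove the cutoff from the Gaussian integrals.

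The terms of size $1$ and $M^{-1}$ vanish by parity. The coefficient of $M^{-1/2}$ is $\E_C\varphi^1-\frac16\sum\tau_{ijk}\E_C\varphi_{ijk}$, evaluated with $Y=Jz$. Gaussian integration by parts gives $\E_C[Y_ig]=\E_Cg_i$ and $\E_C[Y_jY_kg]=\E_C[g_{jk}+J_{jk}g]$. So the coefficient is $-\mathcal B(\varphi)$.

\subsection{Proof of Theorem~\ref{thm:algebra}}

The formulas \eqref{eq:E} and the first formula in \eqref{eq:D}, restricted to three indices, involve no other index. It thus suffices to treat $n=3$. In this proof only, write
\[
J=\begin{pmatrix}p_1&c&b\\c&p_2&a\\b&a&p_3\end{pmatrix},\qquad
J^*=\begin{pmatrix}0&1&1\\1&1&0\\1&0&2\end{pmatrix}.
\]
All coefficients lie in the ring of rational functions of $J$ that are defined at $J^*$. This ring is closed under the $D_{jk}$. A square matrix over it is invertible if it is invertible at $J^*$. The conclusion is an identity between rational functions, so $J^*$ need not be positive definite.

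For linear differential expressions in $v$, write $P\equiv P'$ if $P-P'$ is a sum of differential operators applied to the $E_{i;jk}(v)$. Such relations may be differentiated. Write $P\approx P'$ if $P-P'\equiv\ell(v)$ for a linear form $\ell$ containing no derivatives. We must show that $v\equiv0$. Below, $i,j,k$ are distinct unless stated otherwise.

\paragraph{Step 1: first-order relations.}
For all $l,m$ put $X_{lm}=D_{ll}v_m$, and let $W_{ji}=X_{ji}-p_jv_i+2J_{ij}v_j$. From $E_{j;ik}+E_{k;ij}-E_{i;jk}$ and from $E_{j;ji}$ we get
\begin{align}
D_{jk}v_i&\equiv\tfrac12(J_{jk}v_i-J_{ik}v_j-J_{ij}v_k),\label{eq:r1}\\
D_{ij}v_j&\equiv-X_{ji}-J_{ij}v_j=J_{ij}v_j-p_jv_i-W_{ji}.\label{eq:r2}
\end{align}
Sum $D_{2l}E_{1;jk}-D_{1l}E_{2;jk}$ over the cyclic permutations $(j,k,l)$ of $(1,2,3)$. The second derivatives cancel. By \eqref{eq:D}, what remains is $aq_1+bq_2+cq_3$, where
\[
q_l=D_{2l}v_1-D_{1l}v_2-2J_{2l}v_1+2J_{1l}v_2 .
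\]
Relations \eqref{eq:r1} and \eqref{eq:r2} give
\[
q_1\equiv-2X_{12}-3cv_1+2p_1v_2,\quad q_2\equiv2X_{21}+3cv_2-2p_2v_1,\quad q_3\equiv bv_2-av_1 .
\]
Hence $bW_{21}-aW_{12}\equiv0$. Permuting the indices,
\begin{equation}\label{eq:r3}
F_{ijk}:=J_{ik}W_{ji}-J_{jk}W_{ij}\equiv0 .
\end{equation}

\paragraph{Step 2: eliminating derivatives.}
Differentiate \eqref{eq:r1} and \eqref{eq:r2}, and use \eqref{eq:r3} in the first line:
\begin{align*}
D_{ik}X_{jk}&\approx-D_{jk}D_{ik}v_j\approx\tfrac12(J_{ik}X_{jk}-J_{ij}X_{kj})\approx0,\\
D_{kk}X_{ji}&=D_{jj}X_{ki}\approx-D_{ik}X_{jk}-J_{ik}X_{jk}\approx-J_{ik}X_{jk},\\
D_{ik}X_{ij}&=D_{ii}D_{ik}v_j\approx\tfrac12(J_{ik}X_{ij}-J_{jk}X_{ii}-J_{ij}X_{ik}).
\end{align*}
Exchanging $i$ and $k$ in the first line also gives $D_{ik}X_{ji}\approx0$. Substitution in $D_{33}F_{123}\equiv0$ and in $D_{ik}F_{ijk}\equiv0$ yields
\begin{gather}
a^2X_{13}-b^2X_{23}-(2ac+bp_2)X_{31}+(2bc+ap_1)X_{32}\approx0,\label{eq:r4}\\
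\begin{split}
\tfrac12J_{jk}^2X_{ii}-(p_ip_k+J_{ik}^2)X_{ji}&+(J_{ij}p_k+\tfrac12J_{jk}J_{ik})X_{ij}\\
&+(J_{ik}p_j+\tfrac52J_{ij}J_{jk})X_{ik}\approx0 .
\end{split}\label{eq:r5}
\end{gather}
Take $F_{123}$, $F_{132}$, $F_{231}$, relation \eqref{eq:r4}, and the four relations \eqref{eq:r5} with $i\ne1$. None contains $X_{11}$. At $J^*$ their derivative terms are
\begin{gather*}
X_{21},\qquad X_{31},\qquad X_{32}-X_{23},\qquad 2X_{32}-X_{23}-X_{31},\\
\tfrac12X_{22}-X_{32}+\tfrac12X_{23}+2X_{21},\qquad \tfrac12X_{22}-2X_{12}+2X_{21}+\tfrac52X_{23},\\
\tfrac12X_{33}-X_{23}+\tfrac12X_{32}+X_{31},\qquad \tfrac12X_{33}-2X_{13}+X_{31}+\tfrac52X_{32}.
\end{gather*}
Elimination in the order listed shows that these eight forms are independent. So $X_{lm}\approx0$ whenever $(l,m)\ne(1,1)$. By \eqref{eq:r1} and \eqref{eq:r2}, every first derivative of $v$ other than $X_{11}$ is now $\approx0$.

\paragraph{Step 3: a relation without derivatives.}
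Write $P\doteq P'$ if $P-P'\equiv a\,\ell(v)$ for a linear form $\ell$. By \eqref{eq:r3} and Step 2, $W_{21}\doteq0$ and $D_{13}W_{12}\approx-\frac12aX_{11}$. Therefore
\[
D_{13}F_{123}\doteq bD_{13}W_{21}+cp_3W_{12}+\tfrac12a^2X_{11}.
\]
By \eqref{eq:r2}, $D_{13}W_{21}\equiv-D_{12}D_{13}v_2+D_{13}(cv_2)-D_{13}(p_2v_1)$. From \eqref{eq:D}, \eqref{eq:r1} and \eqref{eq:r2},
\begin{align*}
D_{12}D_{13}v_2&\equiv\tfrac12D_{12}(bv_2-av_1-cv_3)\doteq\tfrac12p_1p_2v_3+\tfrac c4(bv_2+cv_3),\\
D_{13}(cv_2)&\doteq-\tfrac c2(bv_2+cv_3),\\
D_{13}(p_2v_1)&\doteq p_2(bv_1-p_1v_3-W_{13}).
\end{align*}
Consequently
\[
0\doteq\Big[\tfrac12a^2X_{11}+bp_2W_{13}+cp_3W_{12}-\tfrac34bc(bv_2+cv_3)\Big]+\tfrac12bp_1p_2v_3-b^2p_2v_1 .
\]
The same calculation holds with indices $2$ and $3$ exchanged. This exchanges $b$ and $c$ and fixes the bracket. Subtracting the two relations gives, for some linear form $\ell$,
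\begin{equation}\label{eq:r6}
(c^2p_3-b^2p_2)v_1+\tfrac12p_1(bp_2v_3-cp_3v_2)+a\,\ell(v)\equiv0 .
\end{equation}

\paragraph{Step 4: conclusion.}
Apply $D_{22}$ and $D_{33}$ to \eqref{eq:r6}. By Step 2, both results reduce to linear forms in $v$. At $J^*$ we have $a=p_1=D_{22}a=D_{33}a=0$ and $D_{22}p_1=D_{33}p_1=-2$. By \eqref{eq:r3}, the forms replacing $X_{21}$ and $X_{31}$ there are $v_1-2v_2$ and $2v_1-2v_3$. So at $J^*$, relation \eqref{eq:r6} is $v_1$, and its two derivatives are $-v_3$ and $2v_2-3v_3$, up to multiples of $v_1$. These three forms are independent. Hence $v\equiv0$.

\subsection{Proof of Theorem~\ref{thm:lower}}

The upper bound is Theorem~\ref{thm:GL}. For a fixed design, the Kullback--Leibler divergence between slopes $0$ and $\beta$ is $O(M\beta^2)$ per study. Taking all $T_{si}$ equal and $\beta$ a small multiple of $(KM)^{-1/2}$ gives the first term of the lower bound, for every $n$. It remains to prove the second term. We take $M_s=M$, and write $e_M$ for any quantity that is $O(M^{-r-1/2}\log^cM)$.

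\paragraph{Step 1: coordinates and priors.}
Let $\Theta(v)$ list the distinct partial derivatives of $\psi$ of orders $1$ to $2r+2$. It has fewer than $S$ entries. The vectors $\partial_i\Theta(v)$, over all $i$ and $v$, span the whole space. Otherwise $P(\partial)\psi$ would be constant for a nonzero polynomial $P$. But for $\sum_ie^{v_i}<1$, the function $\psi$ is a series in the $e^{m^\top v}$, $m\in\mathbb Z_{\ge0}^n\setminus\{0\}$, with all coefficients nonzero. This would force $P(m)=0$ for all such $m$, and so $P=0$.

Assign one stratum to each member of a basis chosen from these vectors. Then the map
\[
\eta\longmapsto\sum_s\Theta(\eta_s)=(\mu,J,\kappa_3,\dots,\kappa_{2r+2})
\]
is a submersion at some point. By analyticity it is a submersion on a dense open set. Choose $\eta^0$ in that set so that all $p_{si}>\delta$, the $S\times(n+1)$ matrix $(e^{\eta^0_{si}})$ has rank $n+1$, and the coefficients in Theorem~\ref{thm:algebra} are defined at $J(\eta^0)$. The last two conditions are generic.

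Near $\eta^0$ we have coordinates $(b,h)$. Here $b=(\mu,C)$, and $h$ consists of the distinct entries of $\kappa_3,\dots,\kappa_{2r+2}$ and some further coordinates. By the rank condition, for $\xi$ near $\eta^0$ there are positive continuous functions $t_s(\xi)$ such that $T_{si}=t_s(\xi)e^{\xi_{si}}$ has the same column sums as $(e^{\eta^0_{si}})$. We use this design, with $\xi=\eta-\beta x$. Then $N$ is constant, and the report is equivalent to $(A,L,V)$. Fix $\varrho>0$ so that all of this holds on a neighborhood of $\{|b-b^0|\le3\varrho,\ |h-h^0|\le3\varrho\}$.

For $1\le\lambda\lesssim\log M$, let $\pi(b)$ be the probability density proportional to $\exp(-\lambda|b-b^0|^2/\varrho^2)$ on $|b-b^0|\le3\varrho$. Call a smooth function $\sigma(b)$ \emph{tame} if it is supported in $|b-b^0|\le2\varrho$ and each of its derivatives is $O(\lambda^c\pi)$, with constants depending on the derivative. Tame functions are closed under sums, differentiation and multiplication by fixed smooth functions.

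Give each entry of $\kappa_d$ \emph{weight} $d-2$, and add weights in products. The monomials $\mathfrak m$ in these entries are linearly independent functions of $h$. For those of weight at most $2r$, including $1$, fix smooth functions $\chi_{\mathfrak m}$ supported in $|h-h^0|\le\varrho$ with
\[
\int\chi_{\mathfrak m}\,\mathfrak m'\,dh=1\{\mathfrak m=\mathfrak m'\}.
\]
Also fix a smooth probability density $\chi_*$, supported in $|h-h^0|\le2\varrho$ and positive on $|h-h^0|\le\varrho$. A \emph{tame prior} is a signed density $f(b,h)$ that is a finite sum of terms $M^{-l}\sigma(b)\chi(h)$. Here $l\ge0$ is an integer, $\sigma$ is tame, and $\chi$ is one of the functions just fixed. Every tame prior satisfies
\begin{equation}\label{eq:dominate}
|f|\lesssim\lambda^c\,\pi\chi_* .
\end{equation}

\paragraph{Step 2: expansion of the law of the report.}
For an integer $p$ and a multi-index $\alpha$, say that $M^pu^\alpha$ has \emph{degree} $|\alpha|$ and \emph{order} $|\alpha|-2p$. Call it \emph{admissible} if $|\alpha|\ge3p$. There are finitely many admissible monomials of each order, and none of negative order. Let $\mathcal P$ be the space of sums of admissible monomials of order at most $2r$ with tame coefficients. Let $\gamma(C,u)$ be the $\mathcal N(0,C/M)$ density in $u$.

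We claim that for each tame prior $f$ on $\eta$ there is $\mathcal Tf\in\mathcal P$ with the following property. The signed law of $(A,\hat C,U)$ is within $e_M$, in total variation, of the measure with density
\begin{equation}\label{eq:expansion}
M^{-n}\,\gamma(C,u)\,(\mathcal Tf)(A/M,C,u).
\end{equation}

First let $\zeta$ satisfy $\mu(\zeta)=A/M$. Under $\zeta$, the count vector is a sum of $M$ independent copies of a lattice vector with cumulants $\mu,J,\kappa_3,\dots$. The characteristic function of that vector has modulus at most $e^{-c|t|^2}$ on $[-\pi,\pi]^n$, uniformly in $\zeta$. In the inversion formula, restrict to $|t|\le M^{-1/2}\log M$ and expand in cumulants. Odd terms vanish, leaving
\[
\mathbb P_\zeta(A)=(2\pi M)^{-n/2}\det J(\zeta)^{-1/2}\Big(1+\sum_{l=1}^rc_l(\zeta)M^{-l}+e_M\Big).
\]
Each $c_l$ is a polynomial of weight $2l$ in the $\kappa_d$, with coefficients polynomial in $C$. For $\eta=\zeta-u$, exponential tilting gives
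\[
\mathbb P_\eta(A)=\mathbb P_\zeta(A)\exp\big\{-\tfrac M2u^\top J(\zeta)u+M\Gamma(\eta,u)\big\},
\]
where $\Gamma=\Psi(\eta+u)-\Psi(\eta)-u^\top\mu(\eta+u)+\frac12u^\top J(\eta+u)u$. The Taylor series of $\Gamma$ in $u$ is
\begin{equation}\label{eq:Gamma}
\sum_{d\ge3}\binom{d-1}2\frac{\kappa_d(\eta)[u^d]}{d!}.
\end{equation}
Put $B(\eta,u)=e^{M\Gamma}\{1+\sum_lc_l(\eta+u)M^{-l}\}$.

Write $d\eta=\omega\,db\,dh$. For fixed $A$, let $\zeta$ be the point with coordinates $(A/M,C,h)$. The map $(C,h,u)\mapsto\eta=\zeta-u$ is injective, because \eqref{eq:fit} determines $U$. Its Jacobian is $\omega(\zeta)\det J(\zeta)$, because shifting by $u$ changes $\mu$ at rate $J$. So the joint density of $(A,\hat C,h(\eta+U),U)$ is
\[
M^{-n}\gamma(C,u)\;f(\eta)\frac{\omega(\zeta)}{\omega(\eta)}B(\eta,u)\,(1+e_M).
\]
We may restrict to $|u|\lesssim M^{-1/2}\log M$, since the remaining mass is negligible here and in \eqref{eq:expansion}. Expand the factors after $\gamma$ in $u$ at fixed $\zeta$. Only admissible monomials occur, since $\Gamma=O(|u|^3)$. Truncation at order $2r$ has error $e_M$. Integrating over $h$ defines $\mathcal Tf$. There are $O(M^n)$ values of $A$, so \eqref{eq:expansion} follows.

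To compute $\mathcal Tf$, integrate against a test function $\phi(b)$ and substitute $\zeta=\eta+u$. This gives the following identity of Taylor expansions through order $2r$:
\begin{equation}\label{eq:dual}
\int\phi\,\mathcal Tf\,db=\int f(\eta)\,B(\eta,u)\,\phi\big(b(\eta+u)\big)\,db\,dh .
\end{equation}
Each derivative in $u$ raises weight by at most one. So a term of order $j$ in the expansion of $B\phi$ has weight at most $j$. For $f=\sigma\chi$, the order-$j$ part of $\mathcal Tf$ is therefore a linear differential expression in the moments $\int f\mathfrak m\,dh$ of weight at most $j$. In particular, its coefficients are tame.

\paragraph{Step 3: every element of $\mathcal P$ can be imitated.}
Write $P\simeq P'$ if $\gamma(P-P')$ integrates to zero over the off-diagonal entries of $C$. Such polynomials give the same law of the report in \eqref{eq:expansion}. Put $y=Ju$, so that $D_{jk}y_i=-J_{ij}y_k-J_{ik}y_j$. Since $D_{jk}\gamma=(My_jy_k-J_{jk})\gamma$, integration by parts gives
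\begin{equation}\label{eq:null}
My_jy_kP\simeq J_{jk}P-D_{jk}P\qquad(j\ne k)
\end{equation}
for every polynomial $P$ with tame coefficients. This is where the omission of correlations is used.

We claim that \emph{every $P\in\mathcal P$ satisfies $P\simeq\mathcal Tf$ for some tame prior $f$.} We use downward induction on order and, within each order, upward induction on degree. It is then enough to produce each term $\sigma M^pu^\alpha$, up to terms of higher order and terms of the same order and lower degree. Priors can be multiplied by $M^{-l}$, so we may assume $p=\lfloor|\alpha|/3\rfloor$.

\emph{Degree $0$.} Take $f=\sigma\chi_1$.

\emph{Degree at least $3$.} Split $\alpha=\alpha_1+\dots+\alpha_p$ with all $|\alpha_l|\ge3$. Let $\mathfrak m$ be the product of the $p$ cumulant entries indexed by the $\alpha_l$. Its weight is $j=|\alpha|-2p$. For $f=\sigma\chi_{\mathfrak m}$, all terms of order below $j$ vanish. The terms of order $j$ come from the coefficient of $\mathfrak m$ in \eqref{eq:dual}.

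Each positive power of $M$ comes with a cumulant factor from \eqref{eq:Gamma}. So the power of $M$ is at most $p$. It equals $p$ only if all $p$ factors of $\mathfrak m$ come from \eqref{eq:Gamma}, and these factors already have order $j$. That term is a positive constant times $\sigma M^pu^\alpha$. The other terms of order $j$ have lower degree.

\emph{A formula for the remaining degrees.} Let $d\in\{3,4\}$, and let $\tau(b)$ be a symmetric $d$-tensor with tame entries. Choose $f$ with $\int f\kappa_d[C\cdot,\dots,C\cdot]\,dh=\tau$ and with all other moments of weight at most $d-2$ equal to zero. Then $\mathcal Tf$ starts at order $d-2$. At that order, $\kappa_d$ enters \eqref{eq:dual} through \eqref{eq:Gamma} and through the term $-C\kappa_d[u^{d-2}]C/(d-2)!$ of $C(\eta+u)$. For $d=4$ it also enters through $c_1$, which contributes only in degree zero. Apart from that contribution, integration by parts gives the leading term
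\begin{equation}\label{eq:lead}
\binom{d-1}2\frac M{d!}\tau[y^d]+\frac1{2(d-2)!}\sum_{l,m}D_{lm}\big(\tau[e_l,e_m,y^{d-2}]\big).
\end{equation}

\emph{Degree $1$.} Take $d=3$, any $i$, and $j\ne k$. Let $\tau$ be $\sigma$ times the sum of the six permutations of $e_i\otimes e_j\otimes e_k$. Then \eqref{eq:lead} is
\[
M\sigma y_iy_jy_k+D_{jk}(\sigma y_i)+D_{ik}(\sigma y_j)+D_{ij}(\sigma y_k).
\]
By \eqref{eq:null}, it is equivalent to
\[
y_jD_{ik}\sigma+y_kD_{ij}\sigma-\sigma(J_{jk}y_i+J_{ik}y_j+J_{ij}y_k).
\]
For $\sigma=\sqrt{\det C}\,\tilde\sigma$, this equals $-\sqrt{\det C}\;y^\top E_{i;jk}^*\tilde\sigma$, where $*$ denotes the formal adjoint. Taking adjoints in Theorem~\ref{thm:algebra} shows that every tame vector $g$ satisfies
\[
g=\sum_i\sum_{j\ne k}E_{i;jk}^*\Big(\sum_l(\mathcal L^l_{i;jk})^*g_l\Big).
\]
The inner sums are tame. So every linear form in $u$ with tame coefficients is produced.

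\emph{Degree $2$.} By \eqref{eq:null}, a mixed term $\sigma y_jy_k$ with $j\ne k$ is equivalent to a term of degree zero and the same order. To produce $y_i^2$, choose $j,k$ so that $i,j,k$ are distinct. Take $d=4$, and let $\tau$ have entry $\sigma$ at the twelve arrangements of $(i,i,j,k)$ and zero elsewhere. Then \eqref{eq:lead} is
\[
\tfrac32M\sigma y_i^2y_jy_k+\tfrac12D_{ii}(\sigma y_jy_k)+D_{ij}(\sigma y_iy_k)+D_{ik}(\sigma y_iy_j)+\tfrac12D_{jk}(\sigma y_i^2).
\]
Split the first coefficient as $1+\frac12$, and apply \eqref{eq:null} with the pairs $(i,j)$ and $(j,k)$ respectively. The result is
\[
J_{ij}\sigma y_iy_k+\tfrac12J_{jk}\sigma y_i^2+\tfrac12D_{ii}(\sigma y_jy_k)+D_{ik}(\sigma y_iy_j).
\]
This equals $-\frac12J_{jk}\sigma y_i^2$ plus mixed terms. Since $J_{jk}=-\sum_sp_{sj}p_{sk}<0$, the claim is proved.

\paragraph{Step 4: two populations of studies.}
Let $Q_\beta[f]$ be the signed law of the report when the slope is $\beta$ and $\eta$ has density $f$. It is the translate of $Q_0[f]$ by $\beta x$ in the variable $L$.

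Fix a smooth cutoff $0\le\iota(b)\le1$, equal to one on $|b-b^0|\le\varrho$ and supported in $|b-b^0|\le2\varrho$. Put $g=\iota\pi\chi_*$ and $g'=(1-\iota)\pi\chi_*$. Then $g$ is a tame prior, and $\int g'\lesssim e^{-\lambda/2}$.

Let $\beta=\varepsilon/M$ with $0<\varepsilon\le1$. Applied to $\gamma$ times an admissible monomial, the operator $M^{-1}x^\top\nabla_u$ preserves admissibility and raises order by one. By Taylor's theorem, translating \eqref{eq:expansion} by $\beta x$ therefore replaces $\mathcal Tg$ by $\mathcal Tg+\varepsilon P$, with error $e_M$. Here $P\in\mathcal P$, with bounds uniform in $\varepsilon$. Step 3 supplies a tame prior $f$, again with uniform bounds, such that
\begin{equation}\label{eq:match}
\|Q_\beta[g]-Q_0[g+\varepsilon f]\|_{\rm TV}=e_M .
\end{equation}
In particular $\varepsilon\int f=e_M$. By \eqref{eq:dominate}, we have $g+g'+\varepsilon f\ge0$ if $\varepsilon$ is a small multiple of $\lambda^{-c}$. Fix such an $\varepsilon$.

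In population 0 the slope is zero, and $\eta$ has density proportional to $g+g'+\varepsilon f$. In population 1 the slope is $\beta$, and the design is a mixture of two parts. In the first, $\eta$ has density $g$. In the second, $\xi=\eta-\beta x$ has density $g'$. All these designs are feasible for large $M$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of one report, and put $\mathbb P'=Q_\beta[g]+Q_0[g']$.

By \eqref{eq:match}, $\|\mathbb P_0-\mathbb P'\|_{\rm TV}=e_M$. The laws $\mathbb P'$ and $\mathbb P_1$ have the same first part. Their second parts have the same distribution of designs and differ only in the slope. Convexity and data processing give
\[
{\rm KL}(\mathbb P'\|\mathbb P_1)\lesssim M\beta^2\int g'\lesssim e^{-\lambda/2}/M .
\]
Draw the $K$ designs independently. By Pinsker's inequality,
\[
\|\mathbb P_0^{\otimes K}-\mathbb P_1^{\otimes K}\|_{\rm TV}\lesssim Ke_M+\sqrt{Ke^{-\lambda/2}/M}.
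\]
The first term tends to zero because $K\le M^r$. Take $\lambda=\lambda_0+2\log(e+K/M)$ with $\lambda_0$ a large constant. Then the probabilities of any event under the two populations differ by less than $1/2$.

An interval of half-width less than $\beta/2$ with coverage $0.95$ would give an event whose probabilities differ by at least $0.9$. Hence $\mathcal R(K,M)\ge\beta/2\gtrsim M^{-1}\lambda^{-c}$, as required.

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $H$ for a quantity of the form $e^{c\sqrt{\log M}}$, which absorbs powers of $\log M$. We first find a function $\varphi$ that meets the hypotheses of Lemma~\ref{lem:bias}, uses only the reported part of $C$, and satisfies
\begin{equation}\label{eq:goal}
\mathcal B(\varphi)=O(M^{-2}),\qquad \E_C[x^\top\nabla\varphi]\gtrsim1 .
\end{equation}
If $n=1$ or the determinant is reported, take $\varphi=x^\top z/\sqrt{\det C}$. Then $\mathcal B(\varphi)=0$ by \eqref{eq:D}.

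\paragraph{Step 1: the conditions for $n=2$.}
The calculation will hold for every bounded symmetric $\tau$ and for correlations of either sign. After changing signs of coordinates, we may thus assume $x_1,x_2\ge0$. Let $w_i=z_i/\sqrt{C_{ii}}$, $p=(w_1+w_2)/\sqrt2$ and $q=(w_1-w_2)/\sqrt2$. Take
\[
\varphi(z,C)=(C_{11}C_{22})^{-1/2}\,\Phi(p,q),
\]
where $\Phi$ is odd in $p$ and even in $q$.

By rescaling, it suffices to evaluate \eqref{eq:B} at $C_{11}=C_{22}=1$ and $C_{12}=\rho$. Put $m=\E_C\varphi_1$, $\alpha=\E_C\varphi_{111}$ and $\nu=\E_C\varphi_{112}$. These are unchanged when the indices are exchanged. We have $D_{12}\varphi=0$ and $D_{11}\varphi=-\varphi-z_1\varphi_1$. Gaussian integration by parts gives
\[
\E_CD_{11}\varphi_1=-2m-\alpha-\rho\nu,\qquad \E_CD_{11}\varphi_2=-m-(1+\rho)\nu .
\]
The coefficients of $\tau_{111}$ and $\tau_{112}$ in \eqref{eq:B} are therefore
\[
-\frac\alpha6+\frac12\Big(\frac1{1-\rho^2}-2\Big)m-\frac{\rho\nu}2,\qquad
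\frac{(1-\rho)\nu}2-\frac{2\rho-\rho^2}{2(1-\rho^2)}\,m .
\]
Those of $\tau_{222}$ and $\tau_{122}$ are the same. With $s=1+\rho$ and $t=1-\rho$, they vanish exactly when
\begin{equation}\label{eq:conditions}
\nu=\Big(\frac1{4t}-\frac3{4s}+\frac1{2t^2}\Big)m,\qquad \alpha+3\nu=3\Big(\frac1t-\frac1s-1\Big)m .
\end{equation}

For any $s,t>0$, let $F(s,t)=\E\,\partial_p\Phi$, where $p\sim\mathcal N(0,s)$ and $q\sim\mathcal N(0,t)$ are independent. On the line $s+t=2$, the heat equation gives
\[
\sqrt2\,m=F,\qquad\sqrt2\,\nu=F_s-F_t,\qquad\sqrt2\,(\alpha+3\nu)=4F_s .
\]
On the same line, the function \eqref{eq:F} is positive and satisfies
\[
\frac{\mathcal F_s}{\mathcal F}=\frac34\Big(\frac1t-\frac1s-1\Big),\qquad
\frac{\mathcal F_t}{\mathcal F}=\frac1{2t}-\frac1{2t^2}-\frac34 .
\]
So $F=\mathcal F$ would solve \eqref{eq:conditions}. To obtain \eqref{eq:goal}, it is enough to make $F-\mathcal F$ and its first derivatives $O(M^{-2})$ on a fixed compact subset of $(0,\infty)^2$.

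\paragraph{Step 2: construction of $\Phi$.}
The functions $s^{-3/4}$ and $t^{-5/4}e^{1/(2t)}$ are the Laplace transforms of
\[
k_1(y)=\frac{y^{-1/4}}{\Gamma(3/4)},\qquad
k_2(y)=\sum_{j\ge0}\frac{y^{j+1/4}}{2^jj!\,\Gamma(j+5/4)}\lesssim y^{1/4}e^{\sqrt{2y}},
\]
where $\Gamma$ is now the gamma function. For a large constant $c_0$, set
\[
g_i(q)=\int_0^{c_0\log M}\cos(\sqrt{2y}\,q)\,k_i(y)\,dy .
\]
Each $g_i$ is even, and each of its derivatives is $O(H)$. For $q\sim\mathcal N(0,t)$ we have $\E\cos(\sqrt{2y}\,q)=e^{-ty}$. So the Gaussian means of $g_1$ and $g_2$ approximate the two transforms, with their first derivatives, to within $O(M^{-2})$ on the compact set.

The operator $(Ig)(q)=q\int_0^qg$ preserves evenness and satisfies $\E\,Ig=t\,\E g$. Write the bracket in \eqref{eq:F} as $\sum_{j,l}c_{jl}s^jt^l$, and define
\[
\Phi(p,q)=\sum_{j,l}c_{jl}\Big(\int_0^pI^jg_1\Big)\,(I^lg_2)(q).
\]
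This function has the required parity and growth, and its $F$ approximates $\mathcal F$ as needed. This proves \eqref{eq:goal}.

\paragraph{Step 3: the estimator.}
For $K\le M$, use $\tilde\beta$ from Theorem~\ref{thm:GL}. For $K>M$, put
\[
G(\beta')=\frac1K\sum_k\varphi\big(\sqrt M(L_k-\beta'x),\hat C_k\big).
\]
Let $\hat\beta$ be the smallest root of $G$ within $M^{-3/4}$ of $\tilde\beta$, or $\tilde\beta$ if there is none. With probability at least $0.95$, the event $\mathcal G$ holds in all studies and
\begin{gather*}
|\tilde\beta-\beta|\lesssim M^{-1},\qquad |G(\beta)|\lesssim H(M^{-3/2}+K^{-1/2}),\\
-G'(\beta)\gtrsim\sqrt M,\qquad \sup_{|\beta'-\beta|\le2M^{-3/4}}|G''(\beta')|\lesssim HM .
\end{gather*}
The first bound is Theorem~\ref{thm:GL}. The second follows from Lemma~\ref{lem:bias}, \eqref{eq:goal} and Chebyshev's inequality. For the third, the leading term of the expansion in that lemma shows that each summand of $-G'(\beta)/\sqrt M$, restricted to $\mathcal G$, has mean $\E_C[x^\top\nabla\varphi]+O(HM^{-1/2})$. Its variance is $O(H^2)$, so Chebyshev's inequality applies again. The fourth follows from Markov's inequality and the polynomial growth of the derivatives of $\varphi$.

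Since $HM^{1/4}=o(\sqrt M)$, we have $-G'\gtrsim\sqrt M$ throughout $|\beta'-\beta|\le2M^{-3/4}$. So $G$ has exactly one root there, at distance $O(H\{M^{-2}+(KM)^{-1/2}\})$ from $\beta$. This distance is $o(M^{-3/4})$, so the root is $\hat\beta$. This completes the proof.

\end{document}
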